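# A SHORT PROOF OF STRONG CONVERGENCE FOR A STOCHASTIC APPROXIMATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

A short proof is given of Ljung's theorem that a gradient recursion with correlated disturbances and vanishing bias approaches the stationary set with probability one. The original assumptions are kept, among them a bounded Hessian, a compact set of small gradients, and conditions on moments and gains. The assumption on the stationary set is taken in the form that the original argument needs: the stationary values contain no interval. A five-dimensional example shows that finitely many connected components, with nothing more, do not suffice. The proof shows that two Lyapunov functions converge whose difference is a multiple of the squared gradient.

*AMS subject classifications.* Primary 62L20; Secondary 93E10.

*Key words and phrases.* Stochastic approximation, Lyapunov functions, correlated disturbances.

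## 1. Introduction

The subject of this paper is the recursion in $R^d$

$$x(n)=x(n-1)+\gamma(n)[f(x(n-1))+e(n)+\beta(n)], \tag{1}$$

in which $f=-\nabla V$, the $\gamma(n)$ are positive gains, $e(n)$ is a disturbance and $\beta(n)$ is a vanishing bias. It covers procedures of both Robbins–Monro and Kiefer–Wolfowitz type. The main theorem of Ljung [11, Theorem 1] gives conditions under which $x(n)$ approaches the zeros of $f$ with probability one (w.p. 1). The disturbances may be correlated, no rate is imposed on the bias, and the iterates are not assumed bounded.

The proof in [11] compares (1) with the gradient flow over windows of time, in which the gains have a prescribed sum. The comparison is used three times: for stability, for the lowest cluster points, and for the remaining ones. A moment estimate is quoted from a separate report.

Later proofs of such results mostly follow one of two routes. One interpolates the iterates and applies the theory of chain recurrence; see Benaïm [2] and Tadić and Doucet [17]. Boundedness must then be shown separately. The other stays in discrete time and is the closest to this paper; see Walk's part of [12], Delyon [7], Andrieu, Moulines and Priouret [1], and Fort, Moulines, Schreck and Vihola [8]. In the usual form of that argument, the values of $V$ are first shown to converge. The iterates are then followed over a stretch of time to exclude nonstationary cluster points. Bertsekas and Tsitsiklis [3], whose error conditions do not allow an arbitrary vanishing bias, use excursions of the gradient norm for a similar purpose.

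The present proof has no such second stage. After the averaged noise is removed, the reason why $V$ converges applies unchanged to $V+\varepsilon|f|^2$. By subtraction $|f|^2$ converges, and its limit can only be zero. The only estimates on the iterates concern a single step. There are no windows, excursions or differential equations, and no preliminary stability lemma.

Several ingredients are borrowed. The averaged noise and the use of nonstationary levels as barriers come from [11]. Subtracting the averaged noise from the iterates is a known device, used for example by Bravo and Cominetti [4] and by Chandak [5], who also has a variance bound like (6) below. Potentials containing a squared gradient are common in optimization. The contribution is their use in Lemma 1, which I have not seen elsewhere.

Section 2 lists the assumptions and explains the one that has to be made precise. Sections 3 and 4 contain the whole proof of the main theorem. Section 5 gives the counterexample to the literal wording of that assumption. Section 6 treats the companion results of [11].

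## 2. General assumptions

Let $D_S=\{x\mid f(x)=0\}$. The notation $x(n)\to D_S$ means that the distance from $x(n)$ to $D_S$ tends to zero. The labels below follow [11].

**A1:** $V$ is of class $C^2$ on $R^d$, and $f=-\nabla V$.

**A2:** The set $\{V\le c\}$ is compact whenever $c<\sup V$.

**A3\*:** The set $V(D_S)$ of stationary values has empty interior.

**A4:** W.p. 1, $\gamma(n)>0$, $\gamma(n)\to0$ and $\sum\gamma(n)=\infty$.

**A5:** W.p. 1, $\beta(n)\to0$.

In place of A3\*, [11] offers two alternatives. Its condition A3′ is that $V$ be of class $C^d$. This implies A3\* by the Morse–Sard theorem [16], according to which the stationary values of such a function have measure zero. In particular, A3\* follows from A1 when $d\le2$.

Its condition A3 is that $D_S$ be a finite union of connected sets at positive distances from each other. It is used there only to produce a band of nonstationary levels. That step is justified when $V$ is constant on each of the connected sets, and then $V(D_S)$ is finite, so A3\* holds. But such constancy is not automatic for a $C^2$ function, and Section 5 shows that the theorem is false with A3 alone. Thus A3\* covers both alternatives as they are used in [11], and some such correction of the wording is unavoidable.

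The main theorem also requires the following.

**C1:** $e(n)=\sum_{k=0}^n h(n,k)\nu(k)$. The $\nu(k)$ are independent and centered, with unit covariance and $\sup_kE|\nu(k)|^{2p}<\infty$ for an integer $p\ge1$. The nonrandom matrices $h(n,k)$ satisfy $|h(n,k)|\le\alpha_n\lambda^{n-k}$, with $\alpha_n$ nondecreasing and $0<\lambda<1$.

**C2:** The gains are nonrandom and nonincreasing, $1/\gamma(n)-1/\gamma(n-1)$ is bounded, and $\sum(\gamma(n)\alpha_n^2)^p<\infty$.

**C3:** $\sup_x|f'(x)|<\infty$.

**C4:** The set $\{|f|\le\delta\}$ is compact and nonempty for some $\delta>0$.

Conditions C1 and C2 enter only through the next one, which in [11] has $L=1$ and $N=0$.

**B1:** For some constants $L>0$ and $N$, the sequence defined by

$$z(N)=0,\qquad z(n)=(1-L\gamma(n))z(n-1)+\gamma(n)e(n),\quad n>N, \tag{2}$$

tends to zero w.p. 1.

## 3. Basic lemmas

The first lemma is deterministic. For the main theorem the set $Q$ in it is all of $R^d$.

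**LEMMA 1.** *Assume* A1 *and* A3\*. *Let $Q$ be a closed convex set on which $V$ is bounded below and $f$ has Lipschitz constant $M>0$. Let $\{x\in Q\mid |f(x)|\le\delta\}$ be compact for some $\delta>0$. Suppose that $y(n)\in Q$ and*

$$y(n)=y(n-1)+\gamma(n)[f(y(n-1))+b(n)], \tag{3}$$

*where $b(n)\to0$, $0<\gamma(n)\to0$ and $\sum\gamma(n)=\infty$. Then $f(y(n))\to0$ and $y(n)\to D_S$.*

PROOF. Dropping finitely many terms, assume that $M\gamma(n)\le1$ and $2|b(n)|\le\delta$. Call step $n$ *steep* if $|f(y(n-1))|\ge2|b(n)|$, and *flat* otherwise.

At a steep step, write $g=f(y(n-1))$, $b=b(n)$ and $\gamma=\gamma(n)$. Taylor's formula and the Lipschitz bound give

$$V(y(n))-V(y(n-1))\le-\gamma g^T(g+b)+\tfrac12\gamma|g+b|^2=\tfrac12\gamma(|b|^2-|g|^2)\le-\tfrac38\gamma|g|^2, \tag{4}$$

$$|f(y(n))|^2-|g|^2\le\big[(1+\tfrac32M\gamma)^2-1\big]|g|^2\le6M\gamma|g|^2. \tag{5}$$

Hence neither of the functions

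$$V\qquad\text{and}\qquad V+\frac{|f|^2}{16M}$$

increases at a steep step. Let $U$ denote either one. We show that $U(y(n))$ converges.

Flat steps start in the compact set $\{x\in Q\mid|f(x)|\le\delta\}$ and have length at most $3\gamma(n)|b(n)|\to0$. As $U$ can rise only at these steps, $U(y(n))$ is bounded above. It is bounded below because $U\ge V$. If it does not converge, A3\* provides a number $c\notin V(D_S)$ strictly between its lower and upper limits. Then

$$U(y(n-1))\le c<U(y(n))$$

for infinitely many $n$, and all these steps are flat. Along a subsequence of them, $y(n-1)$ and $y(n)$ tend to a common point $a$. Flatness gives $f(a)=0$. Therefore $c=U(a)=V(a)\in V(D_S)$, a contradiction.

Both functions thus converge along $y(n)$, and by subtraction so does $|f(y(n))|^2$. If its limit were positive, all late steps would be steep, and summing (4) would give $V(y(n))\to-\infty$. So $f(y(n))\to0$. The sequence then ends up in the compact set above, and its cluster points are zeros of $f$. □

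The second lemma uses one classical fact. Write $\|X\|_q=(E|X|^q)^{1/q}$. For finitely many independent centered random vectors $X_j$ in $R^d$ and $q\ge2$,

$$\Big\|\sum X_j\Big\|_q^2\le C_{q,d}\sum\|X_j\|_q^2 .$$

This is the Marcinkiewicz–Zygmund inequality [6, Section 10.3], applied to each coordinate and followed by Minkowski's inequality.

**LEMMA 2.** *Assume* A4, C1 *and* C2. *Then* B1 *is satisfied.*

PROOF. Choose $L>0$ bounding $1/\gamma(n)-1/\gamma(n-1)$, and $N\ge1$ with $L\gamma(N)\le1$. Then $0\le(1-L\gamma(n))\gamma(n-1)\le\gamma(n)$ for $n>N$.

Solve (2) as $z(n)=\sum_{j=N+1}^n\psi(n,j)e(j)$, and put $s_n=\sum_j\psi(n,j)^2$. Starting from $s_N=0$, induction gives $s_n\le\gamma(n)/L$, since

$$s_n=(1-L\gamma(n))^2s_{n-1}+\gamma(n)^2\le(1-L\gamma(n))\frac{\gamma(n)}L+\gamma(n)^2=\frac{\gamma(n)}L. \tag{6}$$

Now group the terms of $z(n)$ by their lag $m$:

$$z(n)=\sum_{m=0}^n\ \sum_{j=\max(N+1,m)}^n\psi(n,j)h(j,j-m)\nu(j-m).$$

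Each inner sum has independent centered terms, so its $L^{2p}$ norm is at most a constant times $\alpha_n\lambda^ms_n^{1/2}$. Summation over $m$ and (6) yield $E|z(n)|^{2p}\le C(\gamma(n)\alpha_n^2)^p$. By C2, $\sum|z(n)|^{2p}$ has finite expectation. Hence $z(n)\to0$ w.p. 1. □

## 4. Main result

**THEOREM 1.** *Under* A1, A2, A3\*, A4, A5 *and* C1 *to* C4, $x(n)\to D_S$ w.p. 1. *The same holds with* B1 *in place of* C1 *and* C2.

PROOF. By Lemma 2 we may assume B1. Fix a realization on which A4 and A5 hold and $z(n)\to0$. Put $y(n)=x(n)-z(n)$. Subtracting (2) from (1) cancels $e(n)$:

$$y(n)=y(n-1)+\gamma(n)[f(x(n-1))+\beta(n)+Lz(n-1)]. \tag{7}$$

By C3, $f$ has a Lipschitz constant $M$. So (7) has the form (3), with

$$|b(n)|\le|\beta(n)|+(M+L)|z(n-1)|\to0 .$$

By A2, $V$ is constant or has a nonempty compact sublevel set, so it is bounded below. In view of C4, Lemma 1 applies with $Q=R^d$. Thus $y(n)\to D_S$, and $x(n)-y(n)\to0$. □

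REMARK. On a realization where $x(n)$ is bounded, A2, C3 and C4 are not needed. Take for $Q$ a closed ball containing all the $x(n)$ and $y(n)$.

## 5. The condition on the stationary set

Stationary values that fill an interval are known to permit recurrence away from the stationary set. See Hurley [9] and the discussion in [17] for gradient flows, and Ríos-Zertuche [15] for subgradient sequences. The following example is in the same spirit, and is built to satisfy every literal hypothesis of Theorem 1 of [11]. It plays no part in the proof above.

EXAMPLE 1. *In $R^5$, conditions* A1 *to* A5 *and* C1 *to* C4, *with* A3 *read literally, do not imply $x(n)\to D_S$.*

Whitney [18] showed that there are a $C^2$ function $W$ on $R^3$ and a compact arc $\Lambda$ on which $\nabla W=0$ although $W$ is not constant. After affine changes, $\Lambda$ contains $u^0=(0,0,0)$ and $u^1=(1,0,0)$, with $W(u^0)=0$ and $W(u^1)=1$. Let $H(r)=3r^2-2r^3$. For $v=(u,s)\in R^3\times R$ put

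$$V_0(v)=(1-H(s))W(u)+H(s)H(u_1).$$

The gradient of $V_0$ vanishes on the compact connected set

$$Z=(\Lambda\times\{0\})\cup(\{u^0,u^1\}\times[0,1]).$$

On the segment $S=\{(r,0,0,1)\mid0\le r\le1\}$, whose endpoints lie in $Z$, the gradient is $(H'(r),0,0,0)$.

A fifth variable $t$ serves to remove unwanted stationary points. Choose the following functions:

- $G$ of class $C^2$ and compact support, with $|v|^2+G(v)=V_0(v)$ near $Z\cup S$;
- $\varphi\ge0$ smooth, constant outside a compact set, with zero set exactly $Z\cup S$;
- $\chi$ smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$;
- $k$ with $k'(t)=K(t+1)(t-2)^2/(1+t^2)$, where $K$ is so large that $k'>\sup|\chi'|\sup|G|$ on $[0,1]$.

Define

$$V(v,t)=|v|^2+\chi(t)G(v)+\chi(t-\tfrac32)\varphi(v)+k(t).$$

Its Hessian is bounded, and both $V$ and $|\nabla V|$ tend to infinity at infinity. So A1, A2, C3 and C4 hold.

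The derivative $\partial V/\partial t$ vanishes exactly when $t=-1$, or when $t=2$ and $v\in Z\cup S$. In the first case $\nabla_vV=2v$, and in the second $\nabla_vV=\nabla V_0$. Hence

$$D_S=\{(0,-1)\}\cup(Z\times\{2\}),$$

and A3 holds with two connected sets.

For $j=1,2,\dots$ form a loop as follows. Move along $S\times\{2\}$ from $r=1$ to $r=0$ with speed $H'(r)+1/j$. Then return to the starting point with speed $1/j$ along a polygon inside $\{|f|<1/j\}$. Such a polygon exists because this open set contains the connected set $Z\times\{2\}$.

Running through the loops in succession gives a Lipschitz curve $\xi(\tau)$, $\tau\ge0$. On loop $j$, apart from corners, $|\xi'-f(\xi)|\le2/j$. Take $\gamma(n)=1/n$, $e(n)=0$ and $x(n)=\xi(\gamma(1)+\dots+\gamma(n))$, and let (1) define $\beta(n)$. Since $\xi$ and $f$ are Lipschitz, $\beta(n)\to0$. Conditions C1 and C2 hold with $h=0$, $\alpha_n=1$ and $p=2$. Yet the midpoint of $S\times\{2\}$ is a cluster point of $x(n)$, and $|f|=3/2$ there. □

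## 6. Extensions

The other convergence results of [11] need two further lemmas. The first concerns the nature of the limit and uses these conditions.

**D1:** The sequences $\beta(n)$ and $\gamma(n)$ are nonrandom. The $e(n)$ are independent and centered. For positive constants $c_1,c_2,c_3$ and positive numbers $\sigma_n$,

$$c_2\sigma_nI\le Ee(n)e(n)^T\le c_1\sigma_nI,\qquad E|e(n)|^4\le c_3(E|e(n)|^2)^2 .$$

The initial value, left unspecified in [11], is nonrandom or independent of the disturbances.

**D2:** Every point of $D_S$ is isolated.

For other avoidance theorems, under different hypotheses, see Pemantle [13] and Qiu, Ma, Milzarek and Zhang [14]. The idea of comparing two coupled trajectories near a saddle is taken from Jin et al. [10].

**LEMMA 3.** *Assume* A1, A4 *and* D1. *If $A=f'(x^*)$ has a positive eigenvalue, then $P(x(n)\to x^*)=0$.*

PROOF. The matrix $A$ is symmetric. Let $\mu$ be its least positive eigenvalue, and let $\Pi$ be the orthogonal projection onto the sum of its positive eigenspaces. Put $\kappa=(c_2/(2dc_1))^{1/2}$ and

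$$w(u)=|\Pi u|-\kappa|u-\Pi u|.$$

Choose a ball $B$ around $x^*$ on which $|f'-A|\le\eta=\mu\kappa/(2(1+\kappa)^2)$.

Suppose that $x,x'\in B$, that $u=x-x'$ has $w(u)>0$, and that $0<\gamma|A|\le1$. Then $|u|\le(1+1/\kappa)|\Pi u|$, and

$$w\big(u+\gamma[f(x)-f(x')]\big)\ge w(u)+\gamma\mu|\Pi u|-(1+\kappa)\gamma\eta|u|\ge(1+\tfrac12\gamma\mu)w(u).$$

Since $\sum\gamma(m)=\infty$, the following holds for all large $n$. Two solutions of (1) with $w(x(n)-x'(n))>0$ and the same disturbances after time $n$ cannot both stay in $B$ from time $n$ on.

Let $e'(n)$ be a copy of $e(n)$ independent of everything else. Put $\Delta=e(n)-e'(n)$ and $G_n=\{w(\Delta)>0\}$. Outside $G_n$ we have $|\Pi\Delta|\le\kappa|\Delta|$. By D1 and Schwarz' inequality,

$$2c_2\sigma_n\le E|\Pi\Delta|^2\le\kappa^2E|\Delta|^2+\big(E|\Delta|^4P(G_n)\big)^{1/2}\le c_2\sigma_n+4dc_1\sigma_n\big(c_3P(G_n)\big)^{1/2}.$$

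Hence $P(G_n)\ge\theta$ for some $\theta>0$ not depending on $n$.

It suffices to show that, for each $m_0$, the event $J=\{x(m)\in B\text{ for all }m\ge m_0\}$ is null. Given $\varepsilon>0$, choose $k$ and an event $F$ determined by $x(0),e(1),\dots,e(k)$ whose symmetric difference with $J$ has probability at most $\varepsilon$. Take a large $n>\max(k,m_0)$. Let $x'$ be the solution with $e(n)$ replaced by $e'(n)$, and let $J'$ be the corresponding event.

Since $x(n)-x'(n)=\gamma(n)\Delta$, the intersection $J\cap J'\cap G_n$ is empty. Also, $G_n$ is independent of $F$, and $P(F\setminus J')=P(F\setminus J)$. Therefore

$$\theta P(F)\le P(F\cap G_n)\le P(F\setminus J)+P(F\setminus J')\le2\varepsilon .$$

So $P(J)\le\varepsilon+2\varepsilon/\theta$, and $\varepsilon$ is arbitrary. □

The last lemma takes the place of C3 and C4. Write $T_n(x)=x+\gamma(n)[f(x)+e(n)+\beta(n)]$.

**LEMMA 4.** *Assume* A1, A4, A5 *and* B1. *On almost every realization the following holds for each $c\notin V(D_S)$ with $\{V\le c\}$ compact. For all large $n$ and every $x$,*

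$$V(x-z(n-1))\le c\quad\text{implies}\quad V(T_n(x)-z(n))\le c .$$

PROOF. Otherwise, by the calculation in (7), there are infinitely many $n$ and points $y_n$ such that

$$V(y_n)\le c<V(y_n+\gamma(n)v_n),\qquad v_n=f(y_n+z(n-1))+\beta(n)+Lz(n-1).$$

Along a subsequence, $y_n\to a$ and $v_n\to f(a)$. Then $V(a)=c$, so $f(a)\ne0$. By the mean value theorem, the positive quotients $[V(y_n+\gamma(n)v_n)-V(y_n)]/\gamma(n)$ tend to $-|f(a)|^2<0$, which is impossible. □

The next three theorems correspond to Theorem 2, Lemma 1 and Theorem 3 of [11].

**THEOREM 2.** *Assume* A1, A2, A4, A5, C1 *to* C4, D1 *and* D2. *Then* w.p. 1 *$x(n)$ converges to a stationary point at which the Hessian of $V$ is positive semidefinite.*

PROOF. By C4 and D2 the set $D_S$ is finite, so A3\* holds and $x(n)\to D_S$. By (7) and B1, $x(n)-x(n-1)\to0$. Hence $x(n)$ converges to a single point. Lemma 3 excludes each of the finitely many points where the Hessian has a negative eigenvalue. □

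**THEOREM 3.** *Assume* A1, A2, A3\*, A4, A5 *and* B1. *Then* w.p. 1 *every cluster point of $x(n)$ lies in $D_S$. Suppose in addition that $\liminf|x(n)|<\infty$* w.p. 1, *and that either $D_S$ is bounded or $V$ does not attain its supremum. Then $x(n)\to D_S$* w.p. 1.

PROOF. Suppose that some cluster point $x^*$ has $V(x^*)<\sup V$. Choose $c\notin V(D_S)$ strictly between these two numbers. Then $V(y(n))\le c$ infinitely often, and by Lemma 4 for all large $n$. So $x(n)$ is bounded, and the remark after Theorem 1 gives $x(n)\to D_S$. In the opposite case every cluster point maximizes $V$ and is therefore stationary.

It remains to prove the last assertion for bounded $D_S$. Take an open ball containing $D_S$. The sequence has a cluster point, so it visits the ball infinitely often. By (7) and B1, the lengths of steps starting in the ball tend to zero. Infinitely many exits would thus produce a cluster point on the boundary, outside $D_S$. Hence $x(n)$ is bounded, and $x(n)\to D_S$. □

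**THEOREM 4.** *Let $Q_1\subset Q_2$ be compact sets with $D_S\subset Q_1$ and $\sup_{Q_1}V<\inf_{x\notin Q_2}V$. Modify* (1) *by resetting $x(n)$ to a point of $Q_1$ whenever $T_n(x(n-1))\notin Q_2$. Under* A1, A3\*, A4, A5 *and* B1, $x(n)\to D_S$ w.p. 1.

PROOF. Take $c$ strictly between the supremum and the infimum. Then $c\notin V(D_S)$, and $\{V\le c\}\subset Q_2$ is compact. By uniform continuity of $V$ near $Q_2$, for all large $n$,

$$x\in Q_1\ \Longrightarrow\ V(x-z(n))\le c\ \Longrightarrow\ x\in Q_2 .$$

By Lemma 4, a sufficiently late reset is therefore the last one. From then on the iterates are bounded and obey (1), so the remark after Theorem 1 applies. □

## 7. Conclusions

Provided that the stationary values contain no interval, the main theorem of [11] follows from the one-step inequalities (4) and (5), a level crossing argument, and the variance bound (6). Applying the crossing argument to $V+|f|^2/(16M)$ as well as to $V$ removes any need to follow the algorithm over intervals of time. Example 1 shows that the proviso cannot in general be replaced by a condition on the number of connected components.
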